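# One Template Suffices: A Short Proof that the Concise Regex Problem is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The Concise Regex Problem asks whether a given set of strings is contained in the finite language of some regular expression with at most $r$ letters. Kim et al. show that it is NP-complete by passing through decomposition and alignment costs and then citing the hardness of the shortest common supersequence problem. We give a short proof that assumes only the NP-completeness of Vertex Cover. Erasing the operators of an expression replaces both intermediate costs. A reduction with one template string and one string per edge replaces the cited theorem. The proof works over every alphabet with at least two letters.

## 1 Introduction

A synthesizer that infers a regular expression (regex) from examples should return a short one. Kim et al. [2026, Theorem 1] prove that the corresponding decision problem is NP-complete, and use this to motivate the learned decompositions in their ReSyn system.

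Their proof identifies expression cost with a decomposition cost, identifies that with an alignment cost, and reduces the Shortest Common Supersequence problem (SCS) to alignment. The hardness itself comes from a separate paper by Räihä and Ukkonen [1981]. We shorten both parts of this argument (Table 1).

| Proof | Notions between regexes and SCS | Hardness result assumed |
|---|---|---|
| Kim et al. [2026] | Decomposition, alignment | Binary SCS |
| **This paper** | **None** | **Vertex Cover** |

*Table 1: What the two proofs depend on.*

The paper makes two contributions:

- We identify expression cost with supersequence length by one structural induction (Lemma 1). For a reader who accepts the hardness of SCS, as Kim et al. do, this lemma already gives the theorem.
- We prove that hardness over two letters, using a single counting inequality (Lemma 2).

## 2 Related Work

The relevant literature concerns either small descriptions that cover a finite language or the complexity of supersequences.

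**Covering Finite Languages.** The problem and the theorem are due to Kim et al. [2026]. Our Lemma 1 is their cost identity, stated for supersequences. Its upper bound uses their idea of concatenating optional pieces, and its lower bound is proved differently. Hetzl and Shadman [2026] reduce Vertex Cover to a related covering problem for acyclic regular grammars. They count productions, which is a different cost from the number of letters.

**Hardness of Common Supersequences.** Maier [1978] proved that SCS is NP-complete over five letters, and Räihä and Ukkonen [1981] did so over two. The plan of reducing from Vertex Cover with a template and edge strings goes back to these papers. Middendorf [1994] proved hardness for binary strings of equal length with exactly two ones each.

Lagoutte and Tavenas [2013] closely adapt Middendorf's proof to a three-letter variant, and our account of his method rests on their version. For a graph on $n$ vertices, it uses $n(36n^2+1)$ auxiliary strings besides the edge strings. A trade-off lemma for letter counts then forces a short supersequence into the required shape.

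**Positioning of This Work.** Our edge strings follow Middendorf's pattern, in which two markers sit among long runs and an extra marker at either endpoint makes the string fit. The simplification lies in how the shape is forced. We use one periodic template and allow fewer extra letters than half of one run. No trade-off lemma or normal form for supersequences is then needed. We do not recover Middendorf's restriction on the inputs, which the regex theorem does not require.

## 3 Proposed Proof

After fixing notation, we pass from regexes to supersequences, encode graphs as strings, and deduce the theorem.

**Definitions and Notation.** Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. We write $x\preceq y$ if $x$ can be obtained from $y$ by deleting letters. A *common supersequence* of a set $S$ is a string $s$ with $w\preceq s$ for all $w\in S$.

Regexes are built from $\emptyset$, $\lambda$ and letters by concatenation, union $|$, option $?$, star and positive closure. Character classes and intervals abbreviate their expansions. The *expression cost* $c_E(R)$ is the number of letter occurrences in $R$. As in Kim et al. [2026, Appendix F], the cost of a finite set $S\subseteq\Sigma^*$ is

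$$c_E(S)=\min\{\,c_E(R) : S\subseteq L(R),\ L(R)\text{ finite}\,\}.$$

Appendix A explains why the theorem needs these conventions.

**Problem 1 (Concise Regex Problem).** Given a finite set $S$ of strings and an integer $r\ge 0$, is $c_E(S)\le r$?

We use one external result, the NP-completeness of *Vertex Cover* [Karp, 1972]. Its input is a simple graph $G$ on $\{1,\dots,n\}$ and an integer $k\ge0$, and it asks whether some set of at most $k$ vertices meets every edge. We may assume $k<n$, since otherwise the answer is yes.

**From Regexes to Supersequences.** Let $\sigma(R)$ be the string left when everything but the letters is erased from $R$. For instance, $\sigma(\texttt{appl(e|y)})=\texttt{appley}$. By definition, $|\sigma(R)|=c_E(R)$.

**Lemma 1.** *For every finite set $S$, the cost $c_E(S)$ is the length of a shortest common supersequence of $S$.*

*Proof.* If $a_1\cdots a_m$ is a common supersequence, then $a_1?\cdots a_m?$ has cost $m$ and a finite language containing $S$.

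For the converse, it suffices to show that $w\preceq\sigma(R)$ whenever $L(R)$ is finite and $w\in L(R)$. We use induction on $R$. The claim is immediate if $w=\lambda$ or $R$ has no operator, so assume otherwise.

- If $R$ is a union or an option, then $w$ belongs to the language of an operand $Q$. That language is finite, so $w\preceq\sigma(Q)\preceq\sigma(R)$.
- If $R=R_1R_2$, write $w=w_1w_2$ with $w_i\in L(R_i)$. Both $L(R_i)$ are finite, because $L(R)$ contains $L(R_1)w_2$ and $w_1L(R_2)$. Hence $w\preceq\sigma(R_1)\sigma(R_2)=\sigma(R)$.
- $R$ cannot be a star or a positive closure, since $L(R)$ would then contain $w,w^2,w^3,\dots$. ∎

**From Graphs to Strings.** Let $(G,k)$ be an instance of Vertex Cover with $k<n$. Fix distinct letters $a,b\in\Sigma$ and put $u=a^n$. The *template*

$$T=uu\;b\;uu\;b\;\cdots\;b\;uu$$

has $n$ blocks $uu$, one for each vertex. Each edge $\{i,j\}$ with $i<j$ gets the string

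$$w_{ij}=u^{2i-1}\;b\;u^{2(j-i)-1}\;b\;u^{2(n-j)+1}.$$

Let $S_G$ consist of $T$ and all the $w_{ij}$. Choosing a vertex will correspond to inserting a $b$ in the middle of its block.

**Lemma 2.** *$G$ has a vertex cover of size at most $k$ if and only if $S_G$ has a common supersequence of length at most $|T|+k$.*

*Proof.* ($\Rightarrow$) Let $C$ be such a cover. Form $s$ from $T$ by changing block $i$ to $ubu$ for each $i\in C$. Then $T\preceq s$ and $|s|\le|T|+k$. Consider an edge $\{i,j\}$ with $i<j$.

- If $i\in C$, delete every $b$ except the one inside block $i$ and the one just before block $j$. This leaves $w_{ij}\,u$.
- If $j\in C$, delete every $b$ except the one just after block $i$ and the one inside block $j$. This leaves $u\,w_{ij}$.

In both cases $w_{ij}\preceq s$.

($\Leftarrow$) Let $s$ be such a supersequence. Since $T\preceq s$, we can write $s=s_1\,b\,s_2\,b\cdots b\,s_n$ with $uu\preceq s_i$ for every block $s_i$. The excess lengths $|s_i|-2n$ are nonnegative, and

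$$\sum_{i=1}^n\bigl(|s_i|-2n\bigr)=|s|-|T|\le k<n. \tag{1}$$

Thus $C=\{i : s_i\ne uu\}$ has at most $k$ elements. We claim that it is a vertex cover.

Suppose that an edge $\{i,j\}$ with $i<j$ has neither endpoint in $C$. Marking off blocks $i$ and $j$ in $s$, and the two $b$'s in $w_{ij}$, write

$$s=X\;uu\;Y\;uu\;Z,\qquad w_{ij}=x\;b\;y\;b\;z.$$

Apart from separating $b$'s, the strings $X,Y,Z$ consist of $i-1$, $j-i-1$ and $n-j$ blocks. By (1), any $t\ge0$ blocks contain fewer than $(2t+1)n$ letters in total. So $X,Y,Z$ contain fewer $a$'s than $x,y,z$, respectively.

Now embed $w_{ij}$ in $s$. Its first $b$ is not in $X$, because $x\not\preceq X$. Its second $b$ is not in $Z$, because $z\not\preceq Z$. As $uu$ contains no $b$, both lie in $Y$. This gives $y\preceq Y$, a contradiction. ∎

**Hardness of Concise Regexes.** The two lemmas combine to give the main result.

**Theorem 1.** *The Concise Regex Problem is NP-complete. This holds for every fixed alphabet with at least two letters, and also when the alphabet is part of the input.*

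*Proof.* By Lemma 1, a common supersequence of length at most $r$ certifies a yes-instance. It need not be longer than the concatenation of all strings in $S$, and it can be checked by one greedy scan per string. The problem is therefore in NP.

By Lemmas 1 and 2, $G$ has a vertex cover of size at most $k$ exactly when $c_E(S_G)\le|T|+k$. The set $S_G$ consists of $O(n^2)$ strings of length $O(n^2)$ over $\{a,b\}$ and can be built in polynomial time. The problem is therefore NP-hard. ∎

## 4 Case Study and Limitations

**A Path on Three Vertices.** Take the edges $\{1,2\}$ and $\{2,3\}$, so that $u=aaa$.

- **Template:** $T=uu\,b\,uu\,b\,uu$, of length 20.
- **Edge strings:** $w_{12}=u\,b\,u\,b\,uuu$ and $w_{23}=uuu\,b\,u\,b\,u$.
- **Supersequence for the cover $\{2\}$:** $s=uu\,b\,ubu\,b\,uu$.

Neither edge string is a subsequence of $T$, but the one inserted $b$ accommodates both. Hence $c_E(S_G)=21$, and making every letter of $s$ optional gives an optimal regex.

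**Role of the Long Runs.** For every graph, $T\,b\,u$ is a common supersequence of $S_G$. Taking $u$ longer than $k$ puts this string over budget, and (1) excludes every similar shortcut.

**Limitations.** Two letters are needed, since over one letter $c_E(S)$ is the length of the longest example. Like the original theorem, ours concerns the letter-counting cost of Section 3 and makes no claim about other measures of conciseness.

## 5 Conclusions

Erasing the operators of a regex with a finite language leaves a supersequence of every string it matches. A supersequence only slightly longer than our template must alter the block of an endpoint of every edge. These two observations, with their easy converses, prove the theorem of Kim et al. directly from Vertex Cover.

## A Conventions for the Expression Cost

Kim et al. require $L(R)$ to be finite in their formal definition, although their main text omits the condition. They give no separate rule for counting classes or intervals. We expand a class into the union of its members, and $R\{p,q\}$ into $p$ copies of $R$ followed by $q-p$ copies of $R?$.

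Their identity between expression cost and alignment cost rules out the obvious alternatives. The set $\{ab,ba\}$ has alignment cost 3, but it would have expression cost 2 under each of these readings:

- infinite languages are allowed, by $(a|b)^*$;
- intervals are free, by $(a|b)\{2,2\}$;
- a class counts as one letter, by $[ab][ab]$.

Each of these changes also makes the problem trivial. The optimum becomes the number of distinct letters in $S$ in the first two cases, and the length of the longest string in the third.

## B NP-Completeness of Optimal Alignment and Decomposition

Kim et al. also state their result for two other costs. Theorem 1 does not use them, but both versions follow from it.

An *alignment* of $S$ is an array whose rows spell the strings of $S$. Each column contains a single letter, in one or more rows, and $\lambda$ elsewhere. Its cost is the number of columns. The column letters form a common supersequence. Conversely, embedding every string in a shortest common supersequence gives an alignment, since by minimality no position is unused.

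A *decomposition* of $S$ is a list $x_1,\dots,x_m$ of strings such that each member of $S$ is the concatenation of a sublist. Its cost is $\sum_i|x_i|$. (Kim et al. call the indices non-decreasing, but their proofs use each piece at most once per string, as we do.) The string $x_1\cdots x_m$ is a common supersequence. Conversely, the letters of a common supersequence form a decomposition.

By Lemma 1, both minimum costs equal $c_E(S)$. By Theorem 1, both decision problems are NP-complete.
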